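# A minimax-optimal diagonal preconditioner for Newton's method on systems with a maximum principle and bounded relative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** Nonlinear diagonal preconditioning adds a residual-dependent diagonal term to the Jacobian in Newton's method. We give a rule for this term and prove it optimal among all algorithms, up to absolute constants, on a class of systems $F(x)=0$. In this class the Jacobians are nonsingular or irreducible, have nonpositive off-diagonal entries and nonnegative row sums, and control the second derivative with a constant $L$. Neither convexity nor symmetry is assumed. If a simple root lies within distance $R$ of the initial guess in the maximum norm, then $k\ge LR$ full steps with the term $2L|F(x)|$ multiply a weighted norm of the residual by at most $(30LR/k)^k$, in every dimension. Conversely, in sufficiently high dimension, no deterministic or randomized algorithm that evaluates $F$ and all its derivatives at $k$ points can guarantee a factor below $\frac1{28}\min\{1,LR/(2880k)\}^k$. A self-tuning version does not need $L$. Among rules depending on the residual alone, only those comparable to its absolute value give both a nonincreasing error and uniform quadratic convergence. With a larger constant and sufficiently accurate differences, the $m$-step derivative-free scheme converges globally, with order at least $m+1$ at a simple root.

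**Keywords** Systems of nonlinear equations · Nonlinear preconditioners · Global convergence · Lower complexity bounds · Multi-step iterative methods

**Mathematics Subject Classification** 65H10 · 65Y20 · 15B48

## 1 Introduction

Consider a map $F:\mathbb R^n\to\mathbb R^n$ and the system

$$F(x)=0. \tag{1}$$

Products, inequalities and scalar functions of vectors are understood componentwise. We write $a_\pm=\max(\pm a,0)$, $\|\cdot\|$ for the maximum norm, and $[\![d]\!]$ for the diagonal matrix with diagonal $d$.

Multiplying the equations by nonvanishing functions preserves the roots but changes Newton's iteration: the Jacobian acquires a term that vanishes with the residual [2, 3]. Ahmad [1] combined a diagonal term of this kind with a divided difference matrix $B$ and a frozen factorization. One cycle of his scheme, started at $z_0=x$, is

$$
\begin{aligned}
\text{Base method}&\longrightarrow\ A=B+[\![q_1(x)\,q_2(F(x))]\!],\quad z_1=z_0-A^{-1}F(z_0),\\
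\text{Multi-step part}&\longrightarrow\ z_j=z_{j-1}-A^{-1}F(z_{j-1})\ \ (j=2,\dots,m),\quad x^+=z_m .
\end{aligned}\tag{2}
$$

He obtained local order $m+1$ for all smooth $q_1,q_2$ with $q_2(0)=0$. His experiments show that the choice of these functions matters greatly, and he left open how to make it. The local order does not distinguish between the choices, so we compare them by their global behaviour.

This requires a class of problems. For $J=F'(x)$ put

$$\Gamma_x(h)=2h\,(Jh)-J(h^2).$$

Set $w_{ij}=-J_{ij}$ for $j\ne i$, $w_{i,n+1}=\sum_jJ_{ij}$ and $h_{n+1}=0$. With sums over $j\in\{1,\dots,n+1\}\setminus\{i\}$,

$$(Jh)_i=\sum_j w_{ij}(h_i-h_j),\qquad \Gamma_x(h)_i=\sum_j w_{ij}(h_i-h_j)^2. \tag{3}$$

For $L>0$, let $\mathcal M_L$ be the class of $C^2$ maps such that every $F'(x)$ is nonsingular or irreducible and

$$|F''(x)[h,h]|\le L\,\Gamma_x(h)\qquad\text{for all }x,h\in\mathbb R^n. \tag{4}$$

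Condition (4) forces $w_{ij}\ge0$, which is the discrete maximum principle. For $n=1$ it reads $|F''|\le LF'$. Section 4 shows that it holds for nonlinear networks, matrix scaling and regularized stochastic games.

If $x^*$ is a simple root, then $J_*=F'(x^*)$ has a nonnegative inverse, and we measure the residual by

$$\nu(x)=\big\|J_*^{-1}|F(x)|\big\|.$$

This quantity does not depend on the scaling of the equations, and it controls the error (Lemma 3.3).

Our main result determines the best possible convergence on $\mathcal M_L$. Suppose the root is within distance $R$ of the initial guess, $LR\ge1$ and $0<\varepsilon\le1/100$. In the worst case over all dimensions, the number of evaluations needed to reduce $\nu$ by the factor $\varepsilon$ is

$$\Theta\!\left(LR+\frac{\log(1/\varepsilon)}{\log\big(e+\log(1/\varepsilon)/(LR)\big)}\right). \tag{5}$$

The upper bound is attained by (2) with $m=1$, $B=F'(x)$, $q_1=2L$ and $q_2(t)=|t|$ (Theorem 3.1). The lower bound holds for all algorithms, including randomized ones that use derivatives of every order (Theorem 4.1).

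The classical global theorem for Newton's method with inverse-nonnegative Jacobians assumes convexity [4], and the preconditioned version in [5] assumes concave diagonal nonlinearities. Residual-dependent shifts are familiar from pseudo-transient continuation [6]. A diagonal shift by weighted absolute residuals appears in [7], where local quadratic convergence is proved, so the form of the shift is not claimed as new.

The closest complexity bounds concern convex minimization. For quasi-self-concordant functions, Doikov [8] shifts the Hessian by a multiple of $\|\nabla f\|_2I$. He obtains $O(LD\log(1/\varepsilon))$ steps, where $D$ is the Euclidean diameter of a level set, and an accelerated bound with exponent $2/3$ in the Euclidean distance. In the maximum norm, Cohen, Mądry, Tsipras and Vladu [9] need a number of box-constrained quadratic problems proportional to a level-set radius times $\log(1/\varepsilon)$; see also [10]. Here there is no objective function, each step is one linear system, and distance and accuracy enter additively. The lower bound also excludes acceleration on $\mathcal M_L$.

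Several tools are borrowed. The form $\Gamma$ is, up to normalization, the carré du champ of a Markov generator [11]. Exponential weights are a standard device for elliptic equations with quadratic gradient growth [12]. Lower bounds that reveal one hidden block per query go back to [13]; see [14] for a randomized version and [15] for contractions with higher derivatives.

## 2 Proposed iterative methods

We use a standard fact [16]. If $F\in\mathcal M_L$, $d\ge0$ and $d\neq0$, then $F'(x)+[\![d]\!]$ has a nonnegative inverse. All methods stay at $x$ once $F(x)=0$.

**Base method.** For a constant $M\ge2L$, choose any $d$ with $2L|F(x)|\le d\le M|F(x)|$ and set

$$\big(F'(x)+[\![d]\!]\big)h=-F(x),\qquad x^+=x+h. \tag{6}$$

The simplest choice is $d=2L|F(x)|$. The matrix $A$ in (6) satisfies $A\mathbf 1\ge d$. Hence

$$d\ge\kappa|F(x)|\quad\Longrightarrow\quad |h|\le A^{-1}|F(x)|\le \mathbf 1/\kappa . \tag{7}$$

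**Self-tuning method.** For $|u|\le1$ let $\psi(u)=-2\log(1-u/2-u^2/8)$. Given $\kappa>0$ and a step (6) with $d\ge\kappa|F(x)|$, put $z^\pm=x\pm\kappa^{-1}\psi(\pm\kappa h)$. Consider the test

$$\pm F(z^\pm)\le 2d\,h_\mp-\tfrac2{11}\kappa\,\Gamma_x(h),\qquad |F(x+h)+dh|\le0.36\,\kappa\,\Gamma_x(h), \tag{8}$$

which costs three residuals. Start with any $\kappa=\kappa_0>0$ and take $d=\kappa|F(x)|$. If (8) holds, accept the step and keep $\kappa$. Otherwise double $\kappa$ and recompute the step.

**Multi-step derivative-free method.** This is (2) with

$$A=B+M[\![\,|F(x)|\,]\!],\qquad \sum_j|B_{ij}-F'(x)_{ij}|\le L|F_i(x)|\quad(i=1,\dots,n). \tag{9}$$

Forward differences that meet this accuracy condition are given at the end of Section 3.

## 3 Convergence analysis

Throughout this section $F\in\mathcal M_L$, $F(x^*)=0$ and $J_*=F'(x^*)$. A vector $\mu\ge0$ is called *admissible* if $\mu^TJ_*\ge0$. The rows of $J_*^{-1}$ are admissible when this inverse exists, and $\mu=\mathbf 1$ is admissible when $J_*$ is symmetric.

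**Theorem 3.1** *Let $x^{(k)}$ be generated by the base method, or by the self-tuning method, in which case put $M=\max\{\kappa_0,4L\}$. Let $R>0$ and $\|x^{(0)}-x^*\|\le R$. For every admissible $\mu$ and every integer $k\ge LR$,*

$$\mu^T|F(x^{(k)})|\le\Big(\frac{15MR}{k}\Big)^k\mu^T|F(x^{(0)})|. \tag{10}$$

*If $J_*$ is nonsingular, then $x^{(k)}\to x^*$ and:*

1. *$\nu(x^{(k)})\le(15MR/k)^k\,\nu(x^{(0)})$ for $k\ge LR$;*
2. *$\|x^{(k+1)}-x^*\|\le\|x^{(k)}-x^*\|$ for all $k$;*
3. *if $L\nu(x^{(k)})\le\frac12$, then $\|x^{(k)}-x^*\|\le2\nu(x^{(k)})$ and $\nu(x^{(k+1)})\le30M\nu(x^{(k)})^2$.*

*The self-tuning method rejects at most $\max\{0,\lceil\log_2(2L/\kappa_0)\rceil\}$ steps in total.*

Two symmetries will be used. The class $\mathcal M_L$ is preserved by $F\mapsto-F(-\,\cdot)$. Replacing $F$ by $F(\cdot/\kappa)$ divides $L$ and $d$ by $\kappa$, and multiplies distances, $\nu$ and $\Gamma_x(h)$ by $\kappa$.

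**Lemma 3.2** *Let $\lambda\ge L$, $J=F'(x)$ and $\omega(s)=(e^s-1-s)/s^2$. Then*

$$e^{-\lambda h}\,J\frac{e^{\lambda h}-1}{\lambda}\le F(x+h)-F(x)\le e^{\lambda h}\,J\frac{1-e^{-\lambda h}}{\lambda}, \tag{11}$$

$$|F(x+h)-F(x)-Jh|\le\lambda\,\omega(2\lambda\|h\|)\,\Gamma_x(h). \tag{12}$$

*Proof* Fix $i$ and use the $n$ differences $u_j=x_i-x_j$ as coordinates, with $x_{n+1}=0$. By (3), $\partial F_i/\partial u_j=w_{ij}$. Put $\Delta_j=h_i-h_j$. For $s=\pm\lambda$, the curve

$$u_j(t)=u_j+s^{-1}\log\big(1+t(e^{s\Delta_j}-1)\big),\qquad0\le t\le1,$$

joins $x$ to $x+h$ and satisfies $\ddot u_j=-s\dot u_j^2$. The second derivative of $F_i$ along it is $F_i''[\dot x,\dot x]-s\,\Gamma_{x(t)}(\dot x)_i$. By (4), $F_i$ is concave along the curve for $s=\lambda$ and convex for $s=-\lambda$. Comparison with the tangent at $t=0$ gives

$$\sum_jw_{ij}\frac{1-e^{-\lambda\Delta_j}}\lambda\le F_i(x+h)-F_i(x)\le\sum_jw_{ij}\frac{e^{\lambda\Delta_j}-1}\lambda .$$

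By (3), this is (11). Subtracting $\sum_jw_{ij}\Delta_j$ gives (12), since $|\Delta_j|\le2\|h\|$ and $\omega$ is increasing. □

The proof of the theorem rests on a residual whose weight depends on its sign. With $y=x-x^*$, define

$$\varphi_\lambda(x)=F(x)_+\,e^{\lambda y}+F(x)_-\,e^{-\lambda y}=|F(x)|\cosh\lambda y+F(x)\sinh\lambda y .$$

**Lemma 3.3** *Let $\lambda\ge L$ and let $\mu$ be admissible.*

*(a) If $z\ge z'$, then $\mu^T\big[e^{\lambda(z-x^*)}F(z)-e^{-\lambda(z'-x^*)}F(z')\big]\ge0$.*

*(b) $\mu^T(F(x)\sinh\lambda y)\ge0$, and hence $\mu^T(|F(x)|\cosh\lambda y)\le\mu^T\varphi_\lambda(x)$.*

*(c) If $J_*$ is nonsingular, then $e^{\lambda\|y\|}-1\le\lambda\|J_*^{-1}\varphi_\lambda(x)\|$ and $L\nu(x)\ge1-e^{-L\|y\|}$.*

*(d) If $F(x+h)=-dh+r$ with $d\ge0$, then*

$$\varphi_\lambda(x+h)\le\frac2{e\lambda}\,d\cosh\lambda y+2|r|\cosh\lambda(y+h).$$

*Proof* Inequality (11), applied at $x^*$, gives

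$$\pm e^{\pm\lambda y}F(x)\ge\lambda^{-1}J_*(e^{\pm\lambda y}-1). \tag{13}$$

Add the upper-sign inequality at $z$ to the lower-sign inequality at $z'$. Since $e^{\lambda(z-x^*)}+e^{-\lambda(z'-x^*)}\ge2$ and $\mu^TJ_*\ge0$, we obtain (a). Taking $z=z'=x$ gives (b).

Both left sides of (13) are at most $\varphi_\lambda(x)$. Multiplication by $J_*^{-1}\ge0$ gives the first claim in (c). The second follows from $\varphi_L(x)\le e^{L\|y\|}|F(x)|$.

For (d), note that $F(x+h)_\pm\le dh_\mp+r_\pm$. Therefore

$$\varphi_\lambda(x+h)\le d|h|e^{-\lambda|h|}e^{\lambda|y|}+|r|e^{\lambda|y+h|}.$$

Now use $te^{-\lambda t}\le1/(e\lambda)$ and $e^{|t|}\le2\cosh t$. □

**Lemma 3.4** *If $\kappa\ge2L$ and $d\ge\kappa|F(x)|$, then the step (6) passes the test (8).*

*Proof* Rescale so that $\kappa=1$. Then $L\le\frac12$, $|F|\le d$ and $|h|\le1$, where $F=F(x)$. Write $\Gamma=\Gamma_x(h)$. Since $Jh=-F-dh$, the last inequality in (8) follows from (12) with $\lambda=\frac12$, because $\omega(1)/2<0.36$.

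Put $g=h+h^2/4$ and $a=(1-g/2)^{-1}$, so that $e^{\psi(h)/2}=a\ge8/11$. By (11) with $\lambda=\frac12$, we have $F(z^+)\le F+a\,Jg$. The definition of $\Gamma$ gives $Jg=(1+h/2)Jh-\Gamma/4$. Consequently

$$
\begin{aligned}
F(z^+)&\le a\big[-h(1+h/8)F-(1+h/2)dh-\Gamma/4\big]\\
&\le a\big[d|h|(1+h/8)-dh(1+h/2)\big]-\tfrac2{11}\Gamma .
\end{aligned}
$$

Where $h_i\ge0$, the last bracket is nonpositive. Where $h_i<0$, it is at most $2d_i|h_i|$, and $a_i\le1$. This proves the inequality for $z^+$. The one for $z^-$ follows by applying it to $-F(-\,\cdot)$. □

**Lemma 3.5** *Suppose $\kappa|F(x)|\le d\le M|F(x)|$ and the step (6) passes (8). Then, for every $\lambda\ge L$ and every admissible $\mu$,*

$$\mu^T\varphi_\lambda(x+h)\le\frac{15M}{e\lambda}\,\mu^T\varphi_\lambda(x). \tag{14}$$

*Proof* We have $\psi(u)\ge u+u^2/4\ge u$. For $-1\le u<0$, concavity of the logarithm gives

$$\psi(u)\le-2\log(1+3|u|/8)\le-2|u|\log(11/8)\le-\tfrac58|u|.$$

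Thus $z^+\ge x+h\ge z^-$. Multiply the first two inequalities of (8) by $e^{\pm\lambda(z^\pm-x^*)}$ and use $2te^{-5\lambda t/8}\le16/(5e\lambda)$. With $\Gamma=\Gamma_x(h)$, this yields

$$\pm e^{\pm\lambda(z^\pm-x^*)}F(z^\pm)\le\frac{16}{5e\lambda}\,d\,e^{\pm\lambda y}-\frac{2\kappa}{11}\,e^{\pm\lambda(y+h)}\,\Gamma .$$

Add these inequalities and apply Lemma 3.3(a):

$$\kappa\,\mu^T\big(\Gamma\cosh\lambda(y+h)\big)\le\frac{88}{5e\lambda}\,\mu^T(d\cosh\lambda y).$$

Lemma 3.3(d) and the last inequality of (8) now give

$$\mu^T\varphi_\lambda(x+h)\le\frac{2+0.72\cdot88/5}{e\lambda}\,\mu^T(d\cosh\lambda y).$$

The numerator is below $15$. Use $d\le M|F(x)|$ and Lemma 3.3(b) to finish. □

*Proof of Theorem 3.1* By Lemma 3.4, the base method passes (8) with $\kappa=2L$. The self-tuning method doubles $\kappa$ only when $\kappa<2L$. This bounds the number of rejections and keeps $\kappa\le M$. Hence (14) holds at every step, for all $\lambda\ge L$ simultaneously. By Lemma 3.3(b),

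$$\mu^T|F(x^{(k)})|\le\mu^T\varphi_\lambda(x^{(k)})\le\Big(\frac{15M}{e\lambda}\Big)^ke^{\lambda R}\,\mu^T|F(x^{(0)})| .$$

The choice $\lambda=k/R$ proves (10).

Let $J_*$ be nonsingular. Taking its inverse's rows as $\mu$ gives statement 1, and Lemma 3.3(c) then gives convergence. The same lemma and (14) show that

$$e^{\lambda\|x^{(k+1)}-x^*\|}-1\le\frac{15M}{e}\,e^{\lambda\|x^{(k)}-x^*\|}\,\nu(x^{(k)}).$$

Letting $\lambda\to\infty$ proves statement 2.

If $L\nu(x^{(k)})\le\frac12$, Lemma 3.3(c) gives $\|x^{(k)}-x^*\|\le2\nu(x^{(k)})$. Apply statement 1 to a single step from $x^{(k)}$, with $R=2\nu(x^{(k)})\le1/L$. This proves statement 3. □

The form of the rule is forced, already in one dimension.

**Proposition 3.6** *Consider the iteration $x^+=x-F(x)/(F'(x)+q(F(x)))$. Suppose that, for every scalar $F\in\mathcal M_L$ with a simple root, it is defined and never increases the error. Suppose also that $\nu(x^+)\le C\nu(x)^2$ whenever $L\nu(x)\le\frac12$, with $C$ independent of $F$. Then*

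$$L|t|/12\le q(t)\le C|t|\qquad(t\ne0).$$

*In particular, $q$ is not differentiable at $0$.*

*Proof* Fix $t\neq0$ and put $\rho=q(t)/|t|$. Take $F(x)=\alpha\tanh(Lx/2)$ and $x=4\,\mathrm{sgn}(t)/L$, with $\alpha>0$ chosen so that $F(x)=t$. The step towards the root is $(L/\sinh4+\rho)^{-1}$, and it must lie in $(0,8/L]$. Hence $\rho\ge L(1/8-1/\sinh4)>L/12$.

Next take $F(x)=\alpha x$ with $\alpha>0$, at the point where $\alpha x=t$. Then $\nu(x)=|x|$ and $\nu(x^+)=\rho x^2/(1+\rho|x|)$. Letting $\alpha\to\infty$ gives $\rho\le C$. □

We now turn to the full scheme (2).

**Theorem 3.7** *For each $m\ge1$ there is a constant $C_m$, depending only on $m$, with the following property. If $M\ge C_mL$, then the scheme (2), (9) is well defined, and its cycles satisfy*

$$\mu^T|F(x^{(k)})|\le(3/4)^k\,e^{M\|x^{(0)}-x^*\|}\,\mu^T|F(x^{(0)})|$$

*for every admissible $\mu$. If $J_*$ is nonsingular, the iterates converge to $x^*$ from every initial guess, with order at least $m+1$.*

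*Proof* Rescale so that $M=1$, and assume $L\le\frac12$. Consider one cycle from $x$. Subscripts here count substeps, and the constants in $O(\cdot)$ depend only on $m$. Put $f=|F(x)|$, $J=F'(x)$, $\hat A=J+[\![f]\!]$, $y=x-x^*$ and

$$S(b)=\|\hat A^{-1}|b|\|,\qquad N(b)=\mu^T(|b|\cosh y),\qquad\Psi=N(f).$$

By (7), $S(f)\le1$. By (9), $\|\hat A^{-1}(B-J)\|\le L$, so the frozen matrix is invertible.

Define $h_j=z_j-z_{j-1}$, $s_j=z_j-x$, $E_j=F(z_j)-F(x)-Js_j$ and $p_j=(J-B)h_j$. Then $|p_j|\le L\|h_j\|f$ and

$$
\begin{gathered}
\hat Ah_j=-F(z_{j-1})+p_j,\qquad Js_j=-F(x)-fh_j+p_j-E_{j-1},\\
F(z_j)=-fh_j+r_j,\qquad r_j=p_j+E_j-E_{j-1}.
\end{gathered}\tag{15}
$$

We first bound $\Gamma_x(s)$ for any $s$ with $\|s\|\le\sigma$, where $\sigma>0$. The identity $\Gamma_x(s)=2s(Js)+fs^2-\hat A(s^2)$ gives

$$S(\Gamma_x(s))\le2\sigma S(Js)+\sigma^2. \tag{16}$$

Next put $g=s^2/(2\sigma^2)$ and $a=(1-g)^{-1}\in[1,2]$. By (11) with $\lambda=1$, we have $\pm F(x\pm\log a)\le\pm F(x)+a\,Jg$. Lemma 3.3(a) gives

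$$\mu^T\big[aF(x)\sinh y+a^2(Jg)\cosh y\big]\ge0 .$$

Since $2\sigma^2Jg=2s(Js)-\Gamma_x(s)$, it follows that

$$N(\Gamma_x(s))\le4\sigma^2\Psi+8\sigma N(Js). \tag{17}$$

We claim that, for $j\le m$,

$$\|h_j\|=O(1),\qquad S(E_j)=O(L),\qquad N(E_j)=O(L)\Psi .$$

Note that $E_0=0$, and assume the claim for smaller indices. Then $S(F(z_{j-1}))=O(1)$. By (15), $\|h_j\|\le S(F(z_{j-1}))+L\|h_j\|$, so $\|h_j\|$ and $\|s_j\|$ are $O(1)$. Again by (15), $S(Js_j)=O(1)$ and $N(Js_j)=O(1)\Psi$. By (12), $|E_j|\le O(L)\Gamma_x(s_j)$. Now (16) and (17) complete the induction.

In particular $N(r_j)=O(L)\Psi$. Moreover, $y_j=z_j-x^*$ satisfies $\cosh y_j=O(1)\cosh y$. Let $V_j=\mu^T(f\cosh y_j)$. Convexity of $\cosh$, (15) and Lemma 3.3(b) at $z_j$ give

$$V_j-V_{j-1}\le\mu^T(fh_j\sinh y_j)=\mu^T\big((r_j-F(z_j))\sinh y_j\big)\le O(L)\Psi .$$

Since $V_0=\Psi$, Lemma 3.3(d) for the last substep yields

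$$\mu^T\varphi_1(z_m)\le\tfrac2eV_{m-1}+O(L)\Psi\le\big(\tfrac2e+O(L)\big)\mu^T\varphi_1(x).$$

Because $2/e<3/4$, a sufficiently large $C_m$ makes this factor at most $3/4$. The global estimate and convergence follow as in Theorem 3.1.

Near a simple root the frozen matrix is $J_*+O(\|y\|)$, with constants now depending on $F$. Each substep therefore multiplies the error by $O(\|y\|)$, which gives order at least $m+1$. □

To obtain $B$ without derivatives, use forward differences with increment $0<t\le1/(4L)$. Inequality (12) gives $|B_{ij}-J_{ij}|\le0.6Lt|J_{ij}|$. The error in row $i$ is therefore at most $1.2LtJ_{ii}\le2LtB_{ii}$. Thus (9) follows from the computable condition $2tB_{ii}\le|F_i(x)|$ for all $i$. This holds for small $t$ provided no component of $F(x)$ vanishes; a vanishing component requires an exact row.

## 4 Test problems

We examine five problems analytically. The first three illustrate Theorem 3.1 with $d=2L|F|$. The last two prove its optimality.

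**Problem 1 (networks).** Let $F_i(x)=\sum_{j\ne i}\phi_{ij}(x_i-x_j)-b_i$, with $x_{n+1}=0$ and $|\phi_{ij}''|\le L\phi_{ij}'$. Then (4) holds, with no relation required between $\phi_{ij}$ and $\phi_{ji}$.

An example with $L=1$ is the discrete Poisson–Boltzmann equation $Hx+c\sinh x=b$. Here $c\ge0$, and $H$ is a nonsingular M-matrix with nonnegative row sums. From the initial guess $0$, both $\|x^*\|$ and $\nu(0)$ are at most $\beta=\|H^{-1}|b|\|$. Hence $\nu(x^{(k)})\le\beta(30\beta/k)^k$ for $k\ge\beta$. This is independent of the mesh whenever $\beta$ stays bounded.

**Problem 2 (matrix scaling).** Let $(a_{ij})$ be nonnegative, with connected bipartite graph, and exactly scalable to row sums $b_i$ and column sums $c_j$. For $x=(u,v)$ take the components

$$\sum_ja_{ij}e^{u_i-v_j}-b_i,\qquad c_j-\sum_ia_{ij}e^{u_i-v_j}.$$

Here $L=1$ and $\mu=\mathbf 1$ is admissible. By (10), $\|F(x^{(k)})\|_1\le(30R/k)^k\|F(x^{(0)})\|_1$ for $k\ge R$. Each step solves one symmetric diagonally dominant system.

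**Problem 3 (regularized turn-based games).** Let

$$F_i(x)=x_i-\tau_i\log\sum_a\exp\big((c_{ia}+\gamma P_{ia}x)/\tau_i\big),$$

where $\tau_i=\pm\tau$, $\tau>0$, $0\le\gamma<1$, and the $P_{ia}$ are stochastic row vectors. Then $\tau|F_i''[h,h]|$ is the variance of $\gamma P_{ia}h$ under the soft-max distribution on $a$. This variance is at most the mean of $(h_i-\gamma P_{ia}h)^2$, which is at most $\Gamma_x(h)_i$ by Jensen's inequality. Hence $L=1/\tau$, although the components need not be all convex or all concave.

For the lower bound, a *query* at a point returns $F$ and all its derivatives there. An algorithm may choose its queries adaptively and at random, and may compute without restriction between them.

**Theorem 4.1** *Let $L,R>0$ and let $K\ge1$ be an integer. There are a dimension $n$ and a finite family of $C^\infty$ maps in $\mathcal M_L$, each with a simple root satisfying $\|x^*\|\le R$, with the following property. For every algorithm making $K$ queries, there is a member of the family for which the output $\hat x$ satisfies*

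$$\nu(\hat x)\ge\frac1{28}\min\Big\{1,\frac{LR}{2880K}\Big\}^K\nu(0) \tag{18}$$

*with probability at least $0.9$. If $K\le LR/24$, then also $\|\hat x-x^*\|\ge R/2$ on the same event.*

*Proof* Fix a $C^\infty$ function $\chi$ that vanishes on $(-\infty,\frac12]$, satisfies $0\le\chi'\le\frac12$ and $|\chi''|\le2$ on $[-1,1]$, and has $\chi(0.96)\ge0.05$. A slight one-sided mollification of $\frac23(s-\frac12)_+^3$ will do.

Let $r$ be a large integer. For $a,b\in\mathbb R^{2r}$ write $\langle a,b\rangle=\frac1{2r}\sum_pa_pb_p$. Choose $v^0,\dots,v^K$ independently, each of the form $(\xi,-\xi)$ with $\xi$ uniform in $\{\pm1\}^r$.

Both constructions use the following *gate*. For $u\in\mathbb R$, $z\in\mathbb R^{2r}$, a sign vector $v$ and a sign $\sigma$, put $t_p=\tanh(z_p-u)$ and

$$G(u,z;v,\sigma)=-\langle\mathbf 1,t\rangle-\sigma\chi(\langle v,t\rangle).$$

It depends only on the differences $u-z_p$, and its derivatives with respect to them are

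$$w_p=(1+\sigma v_p\chi')\frac{1-t_p^2}{2r}\in\Big[\frac12,\frac32\Big]\cdot\frac{1-t_p^2}{2r}.$$

Let $\Delta_p$ be increments of these differences. In $G''$, the terms containing $\tanh''$ contribute at most $2\sum w_p\Delta_p^2$ in absolute value. By the Cauchy–Schwarz inequality, the term containing $\chi''$ contributes at most $4\sum w_p\Delta_p^2$. Therefore

$$|G''[\Delta,\Delta]|\le6\sum_pw_p\Delta_p^2\le9\langle\mathbf 1,\Delta^2\rangle. \tag{19}$$

**Problem 4 (a chain, for $K\le LR/24$).** Rescale so that $L=6$, and hence $R\ge4K$. The unknowns form levels $x_0,\dots,x_K\in\mathbb R^{2r}$. Define

$$F_{0,p}=\tanh(x_{0,p}-Rv^0_p),\qquad F_{l,p}=G(x_{l,p},x_{l-1};v^{l-1},v^l_p)\quad(1\le l\le K).$$

The Jacobian is triangular with positive diagonal, and (19) shows that $F\in\mathcal M_6$.

Suppose $x_{l-1}=av^{l-1}$ with $a\ge2$, and try $x_l=bv^l$. With $\alpha=\tanh(a-b)$ and $\beta=\tanh(a+b)$,

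$$F_{l,p}=v_p^l\Big[\frac{\beta-\alpha}2-\chi\Big(\frac{\alpha+\beta}2\Big)\Big].$$

The bracket is positive at $b=a$. At $b=a-2$ we have $\beta\ge\alpha>0.96$, so it is below $0.02-0.05$. It therefore vanishes for some $b\in(a-2,a)$.

By induction there is a root with $x_l^*=a_lv^l$, where $R=a_0>\dots>a_K\ge R-2K\ge R/2$. The vector $|F(0)|$ is at most $1$ on level $0$ and vanishes elsewhere. Thus $|F(0)|\le J_*\mathbf 1$ and $\nu(0)\le1$.

**Problem 5 (a tree, for $K>LR/24$).** Put $\eta=LR/(36K)<2/3$, and rescale so that $L=9\eta$ and $R=4K$. Place $2r$ nodes on level $K$, and give each node on level $l\ge1$ exactly $2r$ children on level $l-1$. There is one unknown per node.

A node $i$ on level $l$ that is the $p$-th among its siblings has sign $\sigma_i=v_p^l$. Let $\pi(i)$ be its parent, with $x_{\pi(i)}=0$ on level $K$, and let $z$ list the unknowns of its children. Put $\delta=\eta\chi(\tanh2)/2\in[\eta/40,1]$ and

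$$
F_i=\begin{cases}x_i-x_{\pi(i)}-2\sigma_i,&l=0,\\[2pt]
\delta(x_i-x_{\pi(i)})+x_i-\langle\mathbf 1,z\rangle+\eta\,G(x_i,z;v^{l-1},\sigma_i),&l\ge1.\end{cases}
$$

By (19), condition (4) holds with $L=9\eta$. Every node has positive weight towards its parent, so positive weights lead from each node to a row with positive sum. All Jacobians are therefore nonsingular [16].

Substitution shows that $x_i^*=x_{\pi(i)}^*+2\sigma_i$ defines a root, and $\|x^*\|=2(K+1)\le R$. At this root, the total weight from a node to its children is $W=1+\eta/\cosh^22\le2$.

The vector $|F(0)|$ equals $2$ on the leaves and $0$ elsewhere. Hence $J_*^{-1}|F(0)|$ has a constant value $\theta_l$ on level $l$, determined by

$$\theta_{K+1}=0,\qquad\theta_0-\theta_1=2,\qquad\delta(\theta_l-\theta_{l+1})=W(\theta_{l-1}-\theta_l).$$

It follows that

$$\nu(0)=2\sum_{l=0}^K(W/\delta)^l\le4(80/\eta)^K=4\Big(\frac{2880K}{LR}\Big)^K. \tag{20}$$

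*The last level remains hidden.* In both problems, the equations on a level $l\ge1$ involve the random vectors only through the terms $\sigma\chi(\langle v^{l-1},t\rangle)$.

Consider a modified run in which the $q$-th query is answered with these terms deleted on all levels $l\ge q$. That answer depends on the random vectors only through $v^0,\dots,v^{q-1}$. Hence the $q$-th query point is independent of $v^{q-1},\dots,v^K$, and the output is independent of $v^K$.

For a gate on a level $l\ge q$, the vector $t\in[-1,1]^{2r}$ at the $q$-th query is thus independent of $v^{l-1}$. Hoeffding's inequality gives

$$\Pr\big(\langle v^{l-1},t\rangle\ge\tfrac12\big)\le e^{-r/8}.$$

If none of these events occurs, all deleted terms vanish near the respective query points, and the modified run equals the true run. The two runs therefore differ with probability at most $Kne^{-r/8}$. The modified output has the signs of $v^K$ on all of level $K$ with probability at most $2^{-r}$.

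For fixed $K$, the dimension $n$ is polynomial in $r$. Choose $r$ so that $Kne^{-r/8}+2^{-r}\le0.1$. By averaging, for some choice of $v^0,\dots,v^K$ the true output misses a sign on level $K$ with probability at least $0.9$.

On this event $\|\hat x-x^*\|\ge R/2\ge2$ in Problem 4, and $\|\hat x-x^*\|\ge2$ in Problem 5. In both cases $L\le6$, so Lemma 3.3(c) gives $\nu(\hat x)\ge(1-e^{-2L})/L\ge1/7$. Combining this with $\nu(0)\le1$ or with (20) proves (18). □

The bound (5) now follows. By Theorem 3.1 with $M=2L$, it suffices that $K\log(K/(30LR))\ge\log(1/\varepsilon)$. For $\varepsilon\le1/100$, Theorem 4.1 requires $K>LR/2880$ and $K\log(2880K/(LR))\ge\frac14\log(1/\varepsilon)$. For $LR\ge1$, the least $K$ in either condition has the order stated in (5).

## 5 Conclusions

On $\mathcal M_L$, the selection problem raised in [1] has a definite answer: add a multiple of the absolute residual to the diagonal of the Jacobian. The resulting Newton method converges to a simple root from every initial guess and never increases the error. Its worst-case number of evaluations is optimal among all algorithms up to an absolute factor. The multiple can be found automatically. With a larger multiple and sufficiently accurate differences, the multi-step derivative-free scheme also converges globally.

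The results assume exact arithmetic, and the constants have not been optimized. The lower bound concerns the whole class in dimensions that grow with $K$, exponentially so in Problem 5. It does not exclude faster methods in fixed dimension or for subclasses such as matrix scaling. For the multi-step scheme we have proved only a linear global rate, and the best constant $C_m$ remains to be found.

## References

1. Ahmad, F.: Multi-step derivative-free preconditioned Newton method for solving systems of nonlinear equations. SeMA J. **75**, 45–56 (2018)
2. Wu, X.: Note on the improvement of Newton's method for systems of nonlinear equations. Appl. Math. Comput. **189**, 1476–1479 (2007)
3. Hueso, J.L., Martínez, E., Torregrosa, J.R.: Modified Newton's method for systems of nonlinear equations with singular Jacobian. J. Comput. Appl. Math. **224**, 77–83 (2009)
4. Ortega, J.M., Rheinboldt, W.C.: Iterative Solution of Nonlinear Equations in Several Variables. Academic Press, New York (1970)
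5. Brenner, K.: Acceleration of Newton's method using nonlinear Jacobi preconditioning. Preprint hal-02428366 (2020)
6. Kelley, C.T., Keyes, D.E.: Convergence analysis of pseudo-transient continuation. SIAM J. Numer. Anal. **35**, 508–523 (1998)
7. On the sign and scale of diagonal shifts in Newton's method for multilinear systems. Preprint arXiv:2612.47649
8. Doikov, N.: Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742 (2023)
9. Cohen, M.B., Mądry, A., Tsipras, D., Vladu, A.: Matrix scaling and balancing via box constrained Newton's method and interior point methods. arXiv:1704.02310 (2017)
10. Allen-Zhu, Z., Li, Y., Oliveira, R., Wigderson, A.: Much faster algorithms for matrix scaling. arXiv:1704.02315 (2017)
11. Bakry, D., Gentil, I., Ledoux, M.: Analysis and Geometry of Markov Diffusion Operators. Springer, Cham (2014)
12. Boccardo, L., Murat, F., Puel, J.-P.: Résultats d'existence pour certains problèmes elliptiques quasilinéaires. Ann. Scuola Norm. Sup. Pisa Cl. Sci. **11**, 213–235 (1984)
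13. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
14. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
15. Jang, U., Ryu, E.K.: Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947 (2026)
16. Berman, A., Plemmons, R.J.: Nonnegative Matrices in the Mathematical Sciences. SIAM, Philadelphia (1994)
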